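# Unbiased Estimation of Functional Integrals from Independent n-Node Trajectories: The Threshold d < 8n for Bounded Perturbations

Claude

*Autonomous unpublished manuscript*

Brownian bridge integrals in $R^d$ are considered for time-independent potentials consisting of a known nonpositive, locally bounded term and a measurable perturbation with a known bound. The perturbation is observed only on independent, identically distributed trajectories with $n$ nodes each, whose law may be chosen freely. Cost is measured by the number of trajectories. An unbiased estimator with finite variance and finite mean cost exists for this class if and only if $d<8n$. With $m$ trajectories, the minimax root mean square error is $m^{-\min(1/2,\,4n/d)+o(1)}$. If the nodes are the values of the Brownian bridge on a fixed grid containing the midpoint, the condition for existence becomes $d\le 3$, for every $n$.

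## 1. INTRODUCTION

Monte Carlo methods for functional integrals usually work on a fixed time grid and accept a systematic error. Wagner [15, 16] showed how to avoid this error. His multi-step estimators supplement the $n$ nodes of a classical estimator, such as Chorin's [5], by a random and unbounded number of nodes at random moments.

In this paper we determine when the additional nodes can be dispensed with, that is, when the systematic error can be removed using only the kind of data that the biased estimator already collects.

We study the integrals

$$I(b):=E\exp\left(\int_0^1 (c_0+b)(w(s))\,ds\right),\tag{1.1}$$

where $w$ is the Brownian bridge in $R^d$ from $x_0$ to $x$. Other time intervals reduce to $[0,1]$ by scaling. The Borel function $c_0\le0$ is known and locally bounded, for example $c_0(y)=-a^2|y|^2/2$. The unknown $b$ belongs to

$$B:=\{b:R^d\to[-\beta,\beta],\ b\text{ Borel}\},\qquad \beta>0 .$$

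This includes the time-independent bounded perturbations of the harmonic oscillator treated in [16, Sections 5 and 6]. Time independence is needed, since a fixed grid reveals nothing about a general potential between the grid moments.

A *trajectory* is a vector of $n$ nodes in $R^d$. Chorin's estimator, in the form [16, (3.4)], draws independent trajectories $\omega_1,\omega_2,\dots$ from a law $P$, evaluates the potential at their nodes, and averages a functional of the single trajectory. We keep these data and allow them to be processed in any way. Two questions arise:

— can the systematic error be removed, with finite variance and a finite mean number of trajectories?

— how small can the total error be made with a prescribed number of trajectories?

The first question has a positive answer exactly when $d<8n$. The same threshold governs the second.

The unbiased schemes of [15, 16], the generalized Poisson estimators [6], and randomized refinement [12] all use trajectories of unbounded length. The complexity bounds of [10, 11] allow the evaluation points to be chosen freely. Unbiased estimation from an independent stream is studied in [4, 7] for functions of a single mean, and the power of independent evaluation points is surveyed in [14] for linear approximation. Closest to our argument is the estimation of quadratic functionals [3, 13], where close pairs of observations determine the rate and random local perturbations give the lower bound. Here we must handle clusters of all sizes, arbitrary dependence within a trajectory, and arbitrary stopping rules. To our knowledge, neither half of the threshold $d<8n$ was known.

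Section 2 gives the estimator and the main results, and Section 3 illustrates them. The proofs are in Section 4. Section 5 treats trajectories of the Brownian bridge itself. Section 6 discusses the scope of the results.

## 2. POOLED ESTIMATORS; BASIC IDEAS AND RESULTS

The construction combines three ideas:

— the random trajectory of a one-step estimator from [15, 16] is cut into blocks of at most $n$ nodes, with the cuts placed at comparatively long time gaps;

— each block is taken from its own pool of independent trajectories, and all combinations are averaged, as in a multi-sample U-statistic or product-form estimator (cf. [9]);

— short time gaps, which require large pools, are made rare by replacing Poisson moments with Dirichlet moments (non-Poisson moments are used for variance control in [1]).

We first specify the admissible algorithms. Let $\omega_j=(x_{j,1},\dots,x_{j,n})$, $j\ge1$, be independent with a common law $P$ on $(R^d)^n$. The $j$th observation consists of $\omega_j$ and the values $b(x_{j,i})$, $i\le n$. An independent auxiliary random element $u$ and the values $b(x_0)$, $b(x)$ are available at no cost.

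An *$n$-node estimator* is a pair $(N,\eta)$ of measurable functions of these data, defined for all sequences of nodes and reported values. Here $N$ is a stopping time, and on $\{N=j\}$ the output $\eta$ uses no observation after the $j$th. We put $\eta=0$ if $N=\infty$. The law $P$ and both functions may depend on $c_0,\beta,x_0,x$, but not on $b$. The estimator is *unbiased* if $E_b\eta=I(b)$ for every $b\in B$.

Let $\varphi_g$ be the centered Gaussian density on $R^d$ with covariance $g$ times the identity. For $s$ in the simplex $\Delta_k=\{0<s_1<\dots<s_k<1\}$ and $y\in(R^d)^k$, put

$$s_0=0,\quad s_{k+1}=1,\quad y_0=x_0,\quad y_{k+1}=x,\quad g_j=s_{j+1}-s_j,\quad D=D(s)=\prod_{j=0}^k g_j,$$

$$\nu_s(y):=\frac1{\varphi_1(x-x_0)}\prod_{j=0}^k\varphi_{g_j}(y_{j+1}-y_j)\,I_{c_0}(s_j,y_j,s_{j+1},y_{j+1}).\tag{2.1}$$

As in [16], $I_{c_0}(s,y,s',y')$ is the functional integral of $c_0$ over the bridge from $(s,y)$ to $(s',y')$. It is explicit for quadratic $c_0$.

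Let $F_0=\exp\int_0^1c_0(w(s))\,ds$. By the Markov property, $\nu_s$ is the density of the measure $E[F_0;\,(w(s_1),\dots,w(s_k))\in dy]$. Expanding the exponential gives the absolutely convergent series

$$I(b)=I(0)+\sum_{k\ge1}\int_{\Delta_k}\int\nu_s(y)\prod_{j=1}^kb(y_j)\,dy\,ds .\tag{2.2}$$

Our trajectories are random walks with steps on all scales. Let $h$ be the probability density on $R^d$ proportional to $|z|^{-d}(1+\log^2|z|)^{-1}$, and let $h_0(y)=(h(y-x_0)+h(y-x))/2$. We use the density

$$P(x_1,\dots,x_n)=h_0(x_1)\prod_{i=1}^{n-1}h(x_{i+1}-x_i).\tag{2.3}$$

It is positive, and therefore admissible in [16, (3.4)]. Given $\theta>0$, the estimator is built in three steps.

*Step 1.* Draw $k\ge1$ and $s\in\Delta_k$ with the joint density $q(k,s)=Z^{-1}D(s)^{\theta-1}$, where $Z$ is a constant. Thus $k$ has probabilities proportional to $\Gamma(\theta)^{k+1}/\Gamma((k+1)\theta)$, and the gaps are Dirichlet distributed.

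*Step 2.* Let $g_{j^*}$ be a longest gap. Among the $n$ residue classes modulo $n$ in $\{0,\dots,k\}$, choose a class $\mathcal R$ maximizing $\prod_{j\in\mathcal R}g_j$. Empty products equal one, and ties are broken by a fixed rule. Then

$$g_{j^*}\ge\frac1{k+1},\qquad \prod_{j\in\mathcal R}g_j\ge D^{1/n}.\tag{2.4}$$

Cut the sequence $1,\dots,k$ between $j$ and $j+1$ whenever $j\in\mathcal R\cup\{j^*\}$. This produces $J\le k$ blocks, each with at most $n$ elements. Blocks with indices $\le j^*$ are read in increasing order, and the others in decreasing order. The index read first is the *root* of the block.

*Step 3.* Assign to each block its own pool of

$$M=\lceil k^dD^{-d/(4n)}\rceil\tag{2.5}$$

trajectories, so that $N=JM$. A trajectory in the pool of a block $A$ supplies its first $|A|$ nodes as the values $y_A=(y_j)_{j\in A}$, in reading order. These values have the density

$$P_A(y_A)=h_0(y_{\rm root})\prod_{j,\,j+1\in A}h(y_{j+1}-y_j).$$

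Each of the $M^J$ choices of one trajectory per pool gives a vector $y$. Summing over these choices, define

$$f(y)=\frac{\nu_s(y)}{\prod_AP_A(y_A)},\qquad U=M^{-J}\sum f(y)\prod_{j=1}^kb(y_j),\qquad \eta=I(0)+\frac{U}{q(k,s)}.\tag{2.6}$$

In the first two theorems, $1<p<\infty$, $p'=p/(p-1)$, and $0<\alpha\le1$.

**THEOREM 2.1.** *Suppose $\alpha d<4np'$, and choose $\theta$ with $\alpha d/(4n)<\theta<p'$. Then the estimator* (2.6) *is unbiased, its $N$ does not depend on $b$, and*

$$\sup_{b\in B}E_b|\eta|^p<\infty,\qquad EN^\alpha<\infty .$$

The condition cannot be relaxed, even if no uniformity in $b$ is required.

**THEOREM 2.2.** *Suppose $\alpha d\ge4np'$. For no law $P$ is there an unbiased $n$-node estimator such that $E_b|\eta|^p<\infty$ and $E_bN^\alpha<\infty$ for each $b\in B$.*

The case $p=2$, $\alpha=1$ gives the threshold $d<8n$.

The third theorem also admits biased estimators. Let

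$$e(m):=\inf\ \sup_{b\in B}\big(E_b|\eta-I(b)|^2\big)^{1/2},$$

where the infimum is over all $P$ and all $n$-node estimators with $N\le m$.

**THEOREM 2.3.** *If $d<8n$, then $C^{-1}m^{-1/2}\le e(m)\le Cm^{-1/2}$. If $d\ge8n$, then*

$$C^{-1}m^{-4n/d}\le e(m)\le C_\rho\, m^{-\rho}\qquad\text{for every }0<\rho<4n/d .$$

*The constants do not depend on $m\ge1$.*

## 3. EXAMPLES

**EXAMPLE 1.** Let $n=1$, so that the data are the values of $b$ at independent points. For $k=2$ there are two pools $(X_i)$ and $(Y_j)$, and

$$U=\frac1{M^2}\sum_{i,j=1}^M\frac{\nu_s(X_i,Y_j)}{h_0(X_i)h_0(Y_j)}\,b(X_i)b(Y_j).$$

Suppose that only the middle gap $g$ is short. The main contribution then comes from pairs at distance about $\sqrt g$, and such pairs begin to occur when $M$ is of order $g^{-d/4}$. The gap has a density of order $g^{\theta-1}$. The second moment and the mean cost thus lead to the integrals

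$$\int_0^1 g^{1-\theta}\,dg,\qquad \int_0^1 g^{\theta-1-d/4}\,dg .$$

Both converge when $d/4<\theta<2$. This indicates why single points suffice precisely for $d\le7$.

**EXAMPLE 2.** For $\theta=1$, the moments $s_j$ form a Poisson process of unit rate, conditioned to be nonempty (cf. [16, Example 3]). If $d<4n$, Theorem 2.1 shows that this one estimator has finite mean cost and finite moments of all orders.

**EXAMPLE 3.** Error estimates by confidence intervals often call for moments beyond the second. With $\alpha=1$, Theorems 2.1 and 2.2 give the following values.

| Finite moment | Necessary and sufficient condition | Largest $d$ for $n=1$ | Smallest $n$ for $d=30$ |
|---|---|---|---|
| $p=2$ | $d<8n$ | 7 | 4 |
| $p=3$ | $d<6n$ | 5 | 6 |
| $p=4$ | $d<16n/3$ | 5 | 6 |

## 4. PROOFS OF THE THEOREMS OF SECTION 2

The letter $C$ denotes positive constants that may change from line to line. They never depend on $k$, $s$, $b$, or the mesh size $r$ introduced below. Dirichlet's integral gives, for all $C,\lambda>0$,

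$$\sum_{k\ge1}C^k\int_{\Delta_k}D^{\lambda-1}ds=\sum_{k\ge1}\frac{C^k\,\Gamma(\lambda)^{k+1}}{\Gamma((k+1)\lambda)}<\infty .\tag{4.1}$$

We have $I_{c_0}\le1$. Moreover,

$$I_{c_0}(s,y,s',y')\ge C^{-1}\quad\text{for }y,y'\text{ in a fixed bounded set}.\tag{4.2}$$

Indeed, $c_0$ is locally bounded, and a bridge of duration at most one stays within distance one of its mean with probability bounded below.

We begin with a moment bound. The counting argument is the one used for subgraph counts in [8].

**LEMMA 4.1.** *Let $X^l_i$, $l\le J$, $i\le M$, be independent, with laws depending only on $l$. For $f\ge0$ and $S\subset\{1,\dots,J\}$, let $f_S$ be the conditional expectation of $f(X^1_1,\dots,X^J_1)$ given $(X^l_1)_{l\in S}$. Suppose $f_S\le aM^{|S|}$ almost surely for every $S$, including the empty set. Then*

$$W=M^{-J}\sum_{i_1,\dots,i_J}f(X^1_{i_1},\dots,X^J_{i_J})$$

*satisfies $(EW^\ell)^{1/\ell}\le a\ell^J$ for every integer $\ell\ge1$.*

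*Proof.* Expand $W^\ell$ and fix the first $\ell-1$ multi-indices. Classify the last multi-index by the set $S$ of coordinates in which it agrees with one of them. At most $(\ell-1)^{|S|}M^{J-|S|}$ multi-indices have a given $S$. Integrating out the variables that occur only in the last factor replaces that factor by $f_S$. Hence

$$EW^\ell\le EW^{\ell-1}\sum_S(\ell-1)^{|S|}M^{-|S|}\,aM^{|S|}=a\ell^J\,EW^{\ell-1}.$$

Induction on $\ell$ finishes the proof. ∎

**LEMMA 4.2.** *For every $\varepsilon>0$ there is a $C$ such that the function $f$ in* (2.6) *satisfies $f_S\le C^kD^{-\varepsilon}M^{|S|}$ for every set $S$ of blocks.*

*Proof.* Since $f_\emptyset=I(0)\le1$, we may assume that $S$ is nonempty. We use the elementary bounds

$$\frac{\varphi_T(z)}{h(z)}\le CT^{-\varepsilon}e^{-|z|^2/(4T)}\quad(0<T\le1),\qquad \frac1{h_0(y)}\le C(1+|y-x_0|)^{d+1}.\tag{4.3}$$

For the first, put $v=|z|/\sqrt T$ and note that the ratio is at most $Cv^de^{-v^2/2}(1+\log^2v+\log^2T)$. The second follows from $h_0(y)\ge h(y-x_0)/2$.

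Retain the indices $0$, $k+1$, and those in the blocks of $S$. Two consecutive retained indices $i<j$ form a *link*, with duration $T=s_j-s_i$ and displacement $z=y_j-y_i$. By $I_{c_0}\le1$ and the Chapman–Kolmogorov equation,

$$f_S\le C\prod_{\rm links}\varphi_T(z)\Big/\prod_{A\in S}P_A(y_A).$$

Let $H=\sum_{\rm links}|z|^2/T$. The durations sum to one, so the Cauchy–Schwarz inequality gives $|y_j-x_0|\le\sqrt H$ for every retained $j$.

Exactly one link spans the gap $j^*$. Every other link either lies inside a block or is attached to a root, namely its end nearer to the gap $j^*$. Each retained root is attached to exactly one link in this way. We match the factors $h$ with the inner links and the factors $h_0$ with the attached links. After extracting $e^{-|z|^2/(4T)}$ from every link, the contributions are as follows.

(a) The link spanning the gap $j^*$ contributes at most $(k+1)^{d/2}$, by (2.4).

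(b) An inner link contributes at most $CT^{-\varepsilon}$, by (4.3). So does an attached link whose other end is $0$ or $k+1$, by the definition of $h_0$. Different links span disjoint sets of gaps, so the product of these contributions is at most $C^kD^{-\varepsilon}$.

(c) Any other attached link contributes at most $CT^{-d/2}(1+\sqrt H)^{d+1}$. Such a link joins two blocks of $S$, so there are at most $|S|-1$ of them. Each spans a cut other than $j^*$, hence a gap from $\mathcal R$. By (2.4), the product of their factors $T^{-d/2}$ is at most $D^{-d/(2n)}$. This product is empty if $|S|=1$, so it is always at most $D^{-d|S|/(4n)}$.

Since $|S|\le k$, we obtain

$$f_S\le C^kD^{-\varepsilon}\left(D^{-d/(4n)}(1+\sqrt H)^{d+1}e^{-H/(4k)}\right)^{|S|}.$$

Finally, $(1+\sqrt H)^{d+1}e^{-H/(4k)}\le Ck^{(d+1)/2}\le Ck^d$. The assertion follows from (2.5). ∎

*Proof of Theorem 2.1.* Since $\theta<p'$, we can choose $\varepsilon>0$ with $p\varepsilon+(\theta-1)(p-1)<1$. We have $|U|\le\beta^kW$. Lemmas 4.1 and 4.2, with $\ell=\lceil p\rceil$, give $E(|U|^p\mid k,s)\le C^kD^{-p\varepsilon}$. By (4.1),

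$$E_b|\eta-I(0)|^p\le\sum_kC^k\int_{\Delta_k}D^{-p\varepsilon-(\theta-1)(p-1)}ds<\infty,$$

uniformly in $b$. Furthermore, $E(U\mid k,s)=\int\nu_s(y)\prod_jb(y_j)\,dy$, so (2.2) shows that $\eta$ is unbiased. Since $N\le2k^{d+1}D^{-d/(4n)}$, another application of (4.1) gives

$$EN^\alpha\le\sum_kC^k\int_{\Delta_k}D^{\theta-1-\alpha d/(4n)}ds<\infty .\qquad∎$$

We turn to the lower bounds. Let $P$ be arbitrary, and let $\mu$ be the sum of its $n$ one-node marginals. We use only perturbations from $B_0=\{b\in B: b(x_0)=b(x)=0\}$. The first step converts finiteness of the moments into a local uniform bound.

**LEMMA 4.3.** *Suppose $\Phi(b):=E_b(|\eta|^p+N^\alpha)$ is finite on $B_0$. Then there are $b_*\in B_0$, $\delta>0$, and $K<\infty$ such that $\Phi(b)\le K$ for all $b\in B_0$ with $\mu\{b\ne b_*\}<\delta$.*

*Proof.* The pseudometric $\mu\{b\ne b'\}$ on $B_0$ is complete. Indeed, by the Borel–Cantelli lemma, a sequence with summable successive distances is eventually constant at $\mu$-almost every point, and it converges to its pointwise upper limit.

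The function $\Phi$ is the supremum over $m$ of

$$E_b\big[(|\eta|^p\wedge m)1_{\{N\le m\}}+(N\wedge m)^\alpha\big].$$

Each of these expressions is continuous in $b$. Its integrand is bounded and uses only the first $m$ observations, which differ for $b$ and $b'$ with probability at most $m\mu\{b\ne b'\}$. Hence the sets $\{\Phi\le K\}$, $K=1,2,\dots$, are closed. They cover $B_0$, so one of them contains a ball by Baire's theorem. ∎

Next we construct two random perturbations that no $n$ values can distinguish. Fix $b_*\in B_0$ and a bounded Borel set $G$ containing neither $x_0$ nor $x$. Divide $R^d$ into the half-open cubes of the lattice $rZ^d$, called *cells*. Slice each cell $Q$ into $n+1$ congruent slabs, and let $Q_1,\dots,Q_{n+1}$ be their intersections with $G$. Put

$$b=\beta\sigma_{Q,i}\ \text{ on }Q_i,\qquad b=b_*\ \text{ outside }G .\tag{4.4}$$

Under $\Pr_\pm$, the signs $(\sigma_{Q,i})_{i\le n+1}$ are uniformly distributed subject to $\prod_i\sigma_{Q,i}=\pm1$. They are independent between cells, and independent of $u$ and the trajectories. In both cases, any $n$ signs of a cell are independent and fair.

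Write $|\cdot|$ for Lebesgue measure, and call a cell *full* if $|Q\setminus G|\le r^d/(2n+2)$.

**LEMMA 4.4.** *If $8nr^2\le1$, then*

$$E_+I(b)-E_-I(b)\ge C^{-1}r^{2n+d}\,\#\{\text{full cells}\}.$$

*The constant is uniform in $b_*$ and in sets $G$ contained in a fixed ball.*

*Proof.* Let $L(A)=\int_0^11_A(w(s))\,ds$, and put

$$a_Q=\prod_i\cosh(\beta L(Q_i))\ge1,\qquad t_Q=\prod_i\sinh(\beta L(Q_i))\ge0 .$$

For a fixed path, the mean of $\exp(\beta\sum_{Q,i}\sigma_{Q,i}L(Q_i))$ under $\Pr_\pm$ is $\prod_Q(a_Q\pm t_Q)$. Expanding both products shows that their difference is at least $2\sum_Qt_Q$. Therefore

$$E_+I(b)-E_-I(b)\ge2e^{-\beta}\beta^{n+1}\sum_QE\Big[F_0\prod_{i=1}^{n+1}L(Q_i)\Big].$$

The expectation belonging to $Q$ is at least the integral of $\nu_s(y)$ over $s\in\Delta_{n+1}$ and $y\in Q_1\times\dots\times Q_{n+1}$. Restrict the times to $s_1\in[1/4,1/2]$ and $g_1,\dots,g_n\in[r^2,2r^2]$. This set has volume $r^{2n}/4$, and both outer gaps are at least $1/4$ on it. There, (2.1) and (4.2) give $\nu_s(y)\ge C^{-1}r^{-dn}$.

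In a full cell, $|Q_i|\ge r^d/(2n+2)$ for all $i$. Such a cell thus contributes at least $C^{-1}r^{2n}r^{-dn}r^{d(n+1)}=C^{-1}r^{2n+d}$. ∎

The *load* of a cell after $j$ trajectories is the number of distinct nodes of $\omega_1,\dots,\omega_j$ in $Q\cap G$. Let $\tau$ be the first $j$ at which some load exceeds $n$. Given $u$ and the trajectories, on $\{\tau>j\}$ the first $j$ observations have the same law under $\Pr_+$ and $\Pr_-$. Summing over the events $\{N=j<\tau\}$ gives, for almost surely finite $N$ and integrable $\eta$,

$$E_+[\eta;N<\tau]=E_-[\eta;N<\tau],\qquad {\Pr}_+(N\ge\tau)={\Pr}_-(N\ge\tau).\tag{4.5}$$

A comparison of two inputs up to a stopping time also underlies [7]. To settle the critical case, we need a bound that is strictly smaller in order than the one from Markov's inequality.

**LEMMA 4.5.** *Fix $P$, $G$, $b_*$, and the estimator. Suppose $\mu(A)\le C|A|$ for all Borel sets $A\subset G$, and $E_+N^\alpha\le K$ for all $r$. Then ${\Pr}_+(N\ge\tau)=o(r^{\alpha d/2})$ as $r\to0$.*

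*Proof.* Let $\mathcal F_j$ be generated by $u$, the signs, and $\omega_1,\dots,\omega_j$. Then $\{N\ge j\}\in\mathcal F_{j-1}$. Write $\mu_Q=\mu(Q\cap G)\le Cr^d$.

*The case $n\ge2$.* Let $\lambda_Q$ be the probability that one trajectory has at least two distinct nodes in $Q\cap G$. As $r\to0$,

$$\lambda(r):=\sum_Q\lambda_Q\le\sum_{i<i'}\Pr\big(0<|x_{1,i}-x_{1,i'}|\le\sqrt d\,r\big)\to0 .$$

Using the loads after $j$ trajectories, define the nondecreasing process

$$V_j=\sum_{Q:\ {\rm load}\ge1}\lambda_Q+\sum_{Q:\ {\rm load}\ge2}\mu_Q,\qquad V_0=0 .$$

If $\tau=j$, some load reaches at least $n+1\ge3$ at step $j$, and it was positive before. Thus $\omega_j$ either meets $G$ in a cell of load at least two, or places two distinct nodes in $G$ within a cell of load one. Hence ${\Pr}_+(\tau=j\mid\mathcal F_{j-1})\le V_{j-1}$.

At most $nj$ cells have positive load before step $j$, so

$$E_+(V_j-V_{j-1}\mid\mathcal F_{j-1})\le2\sum_Q\lambda_Q\mu_Q+nj\max_Q\mu_Q^2\le Cr^d(\lambda(r)+jr^d).$$

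Since $E_+(N\wedge m)\le Km^{1-\alpha}$, we obtain

$${\Pr}_+(\tau\le N\wedge m)\le E_+\sum_{j\le N\wedge m}V_{j-1}\le m\,E_+V_{N\wedge m}\le CKm^{2-\alpha}r^d(\lambda(r)+mr^d).$$

For $m=\lceil Rr^{-d/2}\rceil$ with fixed $R>0$, the right side is $o(r^{\alpha d/2})$. Also, ${\Pr}_+(N>m)\le KR^{-\alpha}r^{\alpha d/2}$. As $R$ is arbitrary, the assertion follows.

*The case $n=1$.* Let $\Pr_0$ be the law of the data in which an independent fair value $\pm\beta$ is reported at each node in $G$, and $b_*$ is reported elsewhere. This law does not depend on $r$. Nodes in $G$ are almost surely distinct, so before $\tau$ they occupy different cells. Thus, on $\{\tau>j\}$, the first $j$ observations have the same conditional law under $\Pr_0$ and $\Pr_+$.

We have ${\Pr}_+(\tau=j\mid\mathcal F_{j-1})\le Cjr^d1_{\{\tau\ge j\}}$. In particular, ${\Pr}_+(\tau\le j)\to0$ for fixed $j$, and therefore

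$$E_0(N\wedge j)^\alpha=\lim_{r\to0}E_+(N\wedge j)^\alpha\le K .$$

It follows that $E_0N^\alpha\le K$, and hence ${\Pr}_0(N\ge j)=o(j^{-\alpha})$. With $m=\lceil r^{-d/2}\rceil$, we conclude that

$${\Pr}_+(N\ge\tau)\le Cr^d\sum_{j\le m}j\,{\Pr}_0(N\ge j)+{\Pr}_0(N>m)=o(r^{\alpha d/2}).\qquad∎$$

*Proof of Theorem 2.2.* Suppose such an estimator exists, and take $b_*,\delta,K$ from Lemma 4.3. By the Lebesgue decomposition of $\mu$, there is a bounded Borel set $G$ with $|G|>0$, avoiding $x_0$ and $x$, on which $\mu$ is dominated by a multiple of Lebesgue measure. Shrinking $G$, we arrange $\mu(G)<\delta$. All perturbations (4.4) then satisfy $\Phi(b)\le K$.

The cell averages of $1_G$ converge to $1_G$ in $L^1$ as $r\to0$. Hence the part of $G$ outside the full cells has measure tending to zero, and there are at least $|G|r^{-d}/2$ full cells for small $r$. Lemma 4.4, unbiasedness, (4.5), Hölder's inequality, and Lemma 4.5 now give

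$$C^{-1}r^{2n}\le E_+\eta-E_-\eta\le2K^{1/p}\,{\Pr}_+(N\ge\tau)^{1/p'}=o\big(r^{\alpha d/(2p')}\big).$$

This is impossible when $\alpha d\ge4np'$. ∎

*Proof of Theorem 2.3.* For the upper bounds, take $0<\alpha\le1$ with $\alpha<8n/d$, and apply Theorem 2.1 with $p=2$. For large $m$, average $\ell=\lfloor m^\alpha/(2EN^\alpha)\rfloor$ independent copies of the estimator. Since $(\sum N_i)^\alpha\le\sum N_i^\alpha$, the event $\{\sum N_i\le m\}$ has probability at least $1/2$.

This event depends only on Step 1. We may therefore repeat Step 1 for all copies until it occurs, before drawing any trajectory. The conditioning at most doubles the mean square error, so $e(m)^2\le C/\ell\le Cm^{-\alpha}$. This proves both upper bounds.

For the lower bounds, fix a unit cube $\Sigma$ with integer vertices, at positive distance from $x_0$ and $x$. Let $1/r$ be an integer, let $b_*=0$, and let $G$ be the union of the cells in $\Sigma$ with $\mu(Q)\le2nr^d$. Since $\mu$ has mass $n$, at least half of the cells qualify. The constants below do not depend on $P$.

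The density of $w(s)$ is bounded on $\Sigma$, uniformly in $s$. Changing $b$ on one cell thus changes $I(b)$ by at most $2\beta e^\beta EL(Q)\le Cr^d$. If $b$ is chosen independently on the cells of $G$, the martingale decomposition over the cells gives $\operatorname{Var}I(b)\le Cr^d$.

Consider two such random choices of $b$. Suppose that their means of $I(b)$ differ by $\gamma$, and that the laws of the first $m$ observations have total variation distance at most $1/2$. Under one of the two choices, $\eta$ is at distance at least $\gamma/2$ from the corresponding mean with probability at least $1/4$. The triangle inequality in $L^2$ yields

$$\sup_{b\in B}\big(E_b|\eta-I(b)|^2\big)^{1/2}\ge\gamma/4-Cr^{d/2}.\tag{4.6}$$

First let $d\ge8n$, and use $\Pr_\pm$. The event $\{\tau=j\}$ requires $\omega_j$ to meet a cell of positive load, so $\Pr(\tau\le m)\le n^2m^2r^d$. Choose the largest admissible $r$ with $n^2m^2r^d\le1/2$, which is of order $m^{-2/d}$. Lemma 4.4 gives $\gamma\ge C^{-1}r^{2n}$, while $r^{d/2}\le r^{4n}$. Thus $e(m)\ge C^{-1}m^{-4n/d}$ for large $m$.

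For $d<8n$ we use Bakhvalov's method of random signs [2]. Put $b=\beta\sigma_Q$ on each cell of $G$, with independent signs whose common mean is either $0$ or $\zeta=(2nm)^{-1/2}$. Given the trajectories, at most $nm$ signs are observed. The chi-square divergence is at most $(1+\zeta^2)^{nm}-1<1$, so the total variation distance is below $1/2$. Expanding $\prod_Q(\cosh\beta L(Q)+\zeta\sinh\beta L(Q))$ gives

$$\gamma\ge\zeta\beta\,E[F_0L(G)]\ge C^{-1}\zeta .$$

Letting $r\to0$ in (4.6), we obtain $e(m)\ge C^{-1}m^{-1/2}$.

Since $e(m)$ is bounded and nonincreasing, all bounds extend to every $m\ge1$. ∎

## 5. FURTHER RESULTS ON THE LAW OF THE TRAJECTORY

The standard choice [16, (3.5)] takes the nodes from the basic process at fixed moments $0<t_1<\dots<t_n<1$. Each node then has a bounded density. We show that such laws fail from dimension four on, however fine the grid. The freedom to choose $P$ is therefore essential in Theorem 2.1.

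**PROPOSITION 5.1.** *Let $d\ge4$, and suppose that the one-node marginals of $P$ have bounded densities near $x_0$. Then no unbiased $n$-node estimator with law $P$ has $E_b\eta^2<\infty$ and $E_bN<\infty$ for each $b\in B$.*

*Proof.* Assume the contrary, and apply Lemma 4.3 with $p=2$, $\alpha=1$. Let $A_i=\{2^{-i-1}\le|y-x_0|<2^{-i}\}$ for $i\ge i_0$. For large $i_0$, the union of these shells avoids $x$ and has $\mu$-measure below $\delta$, and $\mu(A_i)\le C2^{-id}$. Put $b=\beta\sigma_i$ on $A_i$, with independent fair signs, and $b=b_*$ elsewhere. Averaging over the signs as well, we have $E(\eta^2+N)\le K$.

For $k=1$, $s\in[4^{-i},2\cdot4^{-i}]$, and $y\in A_i$, formulas (2.1) and (4.2) give $\nu_s(y)\ge C^{-1}2^{id}$. Unbiasedness therefore implies

$$E[\sigma_i\eta]=E[\sigma_iI(b)]\ge e^{-\beta}E[F_0\sinh\beta L(A_i)]\ge C^{-1}4^{-i}.$$

Let $\Omega_i$ be the event that one of the first $N$ trajectories has a node in $A_i$. By Wald's identity, $\Pr(\Omega_i)\le K\mu(A_i)$. Reversing $\sigma_i$ changes neither this event nor the value of $\eta$ outside it. Hence

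$$C^{-1}4^{-i}\le E[\sigma_i\eta;\Omega_i]\le C2^{-id/2}\big(E[\eta^2;\Omega_i]\big)^{1/2}=o(2^{-id/2}),$$

because $\eta^2$ is integrable and $\Pr(\Omega_i)\to0$. This contradicts $d\ge4$. ∎

**PROPOSITION 5.2.** *Let $d\le3$, and let $P$ be the law of $(w(t_1),\dots,w(t_n))$, where one of the $t_i$ equals $1/2$. Then there is an unbiased $n$-node estimator with law $P$ and $\sup_{b\in B}E_b(\eta^2+N)<\infty$.*

*Proof.* We use only the middle node. Its density is $\psi(y)=(2/\pi)^{d/2}e^{-2|y-\bar x|^2}$, where $\bar x=(x_0+x)/2$. Split each inner integral in (2.2) over the sets

$$Y_R=\{y:\ R-1\le\max_{1\le j\le k}|y_j-\bar x|<R\},\qquad R=1,2,\dots$$

Draw $(k,s)$ as in Step 1 with $\theta=7/4$. Independently, draw $R$ with probabilities $\pi_R$ proportional to $e^{-3R^2}$. Form $U$ as in (2.6), with $k$ blocks of one node each and with

$$f(y)=\frac{\nu_s(y)1_{Y_R}(y)}{\prod_j\psi(y_j)},\qquad M=\lceil e^{2R^2}D^{-d/2}\rceil .$$

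Put $\eta=I(0)+U/(\pi_R\,q(k,s))$.

Let $H=\sum_{j=0}^k|y_{j+1}-y_j|^2/g_j$. For every $j$ we have $\sqrt H\ge|y_j-x_0|+|y_j-x|\ge2|y_j-\bar x|$. Thus $H\ge4(R-1)^2$ on $Y_R$. Writing $e^{-H/2}=e^{-7H/16}e^{-H/16}$, we get

$$\nu_s(y)1_{Y_R}(y)\le C^ke^{-7(R-1)^2/4}\prod_{j=0}^k\varphi_{8g_j}(y_{j+1}-y_j).$$

Integrating the last product over the nodes outside a set $S$ gives at most $D^{-d/2}$, and at most one if $S$ is empty. Also, $1/\psi(y_j)\le Ce^{2R^2}$ on $Y_R$. Therefore $f_S\le C^ke^{-7(R-1)^2/4}M^{|S|}$ for all $S$.

Lemma 4.1, the equality $N=kM$, and (4.1) now give

$$E_b|\eta-I(0)|^2\le\sum_Re^{3R^2-7(R-1)^2/2}\sum_kC^k\int_{\Delta_k}D^{-3/4}ds<\infty,$$

$$EN\le\sum_Re^{-R^2}\sum_kC^k\int_{\Delta_k}D^{3/4-d/2}ds<\infty .$$

The last step uses $d\le3$. Unbiasedness follows from (2.2). ∎

## 6. COMMENTS AND OUTLOOK

Wagner's estimator has finite variance and finite mean length on $B$ in every dimension [16, Proposition 5.3]. It differs from Chorin's in having both random moments and unbounded length. Theorem 2.2 allows every law $P$, so it also covers trajectories evaluated at $n$ random moments. Thus no bound on the length can serve in all dimensions. In a given dimension, $\lfloor d/8\rfloor+1$ nodes per trajectory are necessary and sufficient for finite variance and finite mean cost.

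The number of trajectories of an unbiased estimator is necessarily unbounded. If $N\le m$, regard $m$ trajectories as a single one with $nm$ nodes, and apply construction (4.4) with $nm$ in place of $n$ and with a cube as $G$. The data then have the same law under $\Pr_+$ and $\Pr_-$, whereas the means of $I(b)$ differ by Lemma 4.4.

We have counted trajectories, and hence evaluations of $b$, but not arithmetic. Since (2.1) couples only neighboring blocks, the sum in (2.6) can be computed by matrix–vector products with $O(kM^2)$ operations and kernel evaluations. By (4.1), this work has finite mean if $\theta>d/(2n)$, which is compatible with finite variance when $d<4n$. We make no such claim for $4n\le d<8n$. The constants have not been optimized, and the estimator has not been tested numerically.

Two questions remain open here. For $d\ge8n$, Theorem 2.3 determines the exponent of $e(m)$ but not its exact order. In addition, the lower bounds use perturbations oscillating on arbitrarily small scales, so classes with a prescribed modulus of continuity may have larger critical dimensions.
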